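\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Proof of Security and Rate for a Universal Stegosystem with I.I.D.\ Covertexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B.~Ryabko and D.~Ryabko showed how to hide independent fair bits in i.i.d.\ covertexts of unknown distribution by rearranging blocks of covertexts. The distribution is left unchanged, and a block with $N$ distinct rearrangements carries at least $\log_2N-2$ bits on average. We prove each of these statements with one formula. Security holds for any number of blocks at once, by a cancellation among three factors. The rate bound holds because a geometric distribution with mean~$1$ cannot gain in mean when some of its positive values are deleted. No induction, entropy inequality or maximization is needed.
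\end{abstract}

\section{Introduction}
In steganography Alice sends Bob ordinary-looking messages, called covertexts, and uses them to carry a secret. Eve sees everything that is sent and tries to decide whether a secret is present. In the information-theoretic model of Cachin \cite{ca}, a system is perfectly secure if the secret has no effect on the distribution of what Eve sees. It is universal if its construction does not depend on that distribution.

We work in the following setting. The covertexts $x^*=x_1x_2\dots$ are i.i.d.\ with an unknown distribution $\mu$ on a finite or countable alphabet $A$. (Continuous alphabets are treated in Section~\ref{sec:disc}.) The secret $y^*=y_1y_2\dots$ consists of independent fair bits and is independent of $x^*$. We write $\mu(u)$ for the probability of a word $u$, and take logarithms to base~$2$.

For this setting B.~Ryabko and D.~Ryabko \cite{rr} constructed a universal stegosystem $St_n(A)$ that works on blocks of $n$ letters. Its decoder is the randomness extractor of Elias \cite{el}, which extends that of von Neumann \cite{vn}. Their main result \cite[Theorem~2]{rr} says that the system is perfectly secure, and bounds its rate from below. The rate bound rests on the inequality
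\begin{equation}\label{eq:two}
\E\Delta\ge\log N-2,
\end{equation}
where $\Delta$ is the number of bits hidden in a given block with $N$ distinct rearrangements. In \cite{rr} security is checked for one block, and (\ref{eq:two}) is asserted without derivation (the logarithm is missing there by a misprint).

We know of three proofs of (\ref{eq:two}). The closest to ours is in the sequel \cite[Theorem~1]{rr2} by the same authors. It compares a sum with $\sum_k k2^{-k}$ to obtain $\E\Delta>\log N-\log\varphi-2/\varphi$, where $\varphi=N/2^{\lfloor\log N\rfloor}$, and then maximizes $\log\varphi+2/\varphi$ over $[1,2]$. That paper treats security block by block, conditioning on the earlier output. Blume-Kohout, Croke and Gottesman \cite[Theorem~2]{bcg}, in their analysis of Elias's extractor, identify the loss $\log N-\E\Delta$ with the entropy of $\Delta$. They show that the law of $\Delta$ majorizes a geometric law, and use the monotonicity of entropy under majorization. Mitzenmacher and Upfal \cite[Chapter~9]{mu} prove the slightly stronger bound $\E\Delta\ge\lfloor\log N\rfloor-1$ by induction on $N$. We also mention the recent distribution-preserving replacement of Garivier \cite[Proposition~50]{ga}, which is a different system, based on Peres's extractor.

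We prove the theorem of \cite{rr} for the original system and with the original constant. The main observation is that $\lfloor\log N\rfloor-\Delta$ is a geometric variable of mean~$1$, conditioned to avoid some of its positive values. Its mean is therefore at most~$1$. This gives the bound of \cite{mu}, and hence (\ref{eq:two}), in one step. For security we compute the probability of a whole output word directly, which is Elias's counting read in reverse. The construction and the bounds belong to the works just cited; our contribution is the shorter argument.

Section~\ref{sec:ex} shows the two ideas on small examples. Section~\ref{sec:main}, which can be read on its own, contains the system, the theorem and its proof. Section~\ref{sec:disc} comments on the scope of the argument.

\section{Two simple examples}\label{sec:ex}
Let $A=\{a,b\}$ and $n=2$. Alice forwards the pairs $aa$ and $bb$ as they are. She replaces any other pair by $ab$ if the next secret bit is $0$, and by $ba$ if it is~$1$. When does the output begin with $ab\,aa\,ba$? The first and third input pairs must lie in $\{ab,ba\}$, the second must be $aa$, and the secret must begin with $01$. This has probability
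$$
2\mu(ab)\cdot\mu(aa)\cdot2\mu(ba)\cdot\tfrac14=\mu(ab\,aa\,ba).
$$
The position that Alice has reached in the secret is random, but it is determined by the output. Fixing the output first thus leaves only a condition on a fixed prefix of $y^*$.

Now take the block $aaabb$. It has $10=8+2$ rearrangements, and Alice will hide $3$ bits in it with probability $8/10$ and $1$ bit with probability $2/10$. Her shortfall from $3$ bits is $0$ or $2$, with relative weights $1$ and $\frac14$. Compare this with the number of tails before the first head of a fair coin, which has mean~$1$:
$$
\begin{array}{l|cccccc}
\text{value}&0&1&2&3&4&\cdots\\ \hline
\text{weight for the coin}&1&1/2&1/4&1/8&1/16&\cdots\\
\text{weight for the shortfall}&1&0&1/4&0&0&\cdots
\end{array}
$$
Every deleted value is at least the mean, so the mean cannot have increased. The value $0$ survives for every block, because a binary expansion begins with the digit~$1$.

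\section{The general stegosystem and its analysis}\label{sec:main}
We first recall $St_n(A)$ from \cite{rr}. For $u\in A^n$ let $\nu_u(a)$ count the occurrences of $a$ in $u$, and let $S_u$ be the set of rearrangements of $u$. Each such set is listed in a public order that depends only on the set. Write its size in binary:
$$
|S_u|=\frac{n!}{\prod_{a\in A}\nu_u(a)!}=\sum_{i=0}^m\alpha_i2^i,
\qquad m=\lfloor\log|S_u|\rfloor,\quad\alpha_m=1.
$$
Cut the list into consecutive groups, largest first, with one group of size $2^i$ for each $i$ such that $\alpha_i=1$. Label the members of that group, in order, by the $2^i$ binary words of length $i$. Let $w(v)$ be the label of $v$; distinct members of $S_u$ have distinct labels.

Alice cuts $x^*$ into blocks $u_1,u_2,\dots$ of length $n$. For each block $u$ she uses fresh randomness, independent of $x^*$ and $y^*$, to draw a length $\Delta$ with
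\begin{equation}\label{eq:del}
P(\Delta=i\mid u)=\alpha_i2^i/|S_u|.
\end{equation}
She then takes the next $\Delta$ bits of $y^*$ and sends the member of $S_u$ with that label. Bob receives $v$, lists $S_v=S_u$ and reads off $w(v)$, so he never errs. The average number of hidden bits per covertext letter is $L_n=\E\Delta/n$.

\begin{theorem}[{\cite[Theorem~2]{rr}}]\label{th:main}
Let $x^*$ be i.i.d.\ with distribution $\mu$ on $A$, let $y^*$ be a sequence of independent fair bits independent of $x^*$, and let $n>1$. Then
\begin{itemize}
\item[(i)] the output of $St_n(A)$ is i.i.d.\ with distribution $\mu$;
\item[(ii)] the rate satisfies
$$
L_n\ge\frac1n\left(\sum_{u\in A^n}\mu(u)\log\frac{n!}{\prod_{a\in A}\nu_u(a)!}-2\right).
$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $v_1,\dots,v_t\in A^n$, and let $d_j$ be the length of $w(v_j)$. The output begins with $v_1\dots v_t$ exactly when three things happen: $u_j\in S_{v_j}$ for all $j\le t$; the lengths drawn are $d_1,\dots,d_t$; and $y^*$ begins with $w(v_1)\dots w(v_t)$. Every member of $S_{v_j}$ has probability $\mu(v_j)$, and $y^*$ is independent of the blocks and the lengths. So the probability of this output is
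\begin{equation}\label{eq:sec}
\prod_{j=1}^t|S_{v_j}|\,\mu(v_j)\;\cdot\;\prod_{j=1}^t\frac{2^{d_j}}{|S_{v_j}|}\;\cdot\;\prod_{j=1}^t2^{-d_j}\;=\;\mu(v_1\dots v_t).
\end{equation}

(ii) Fix $u$. By (\ref{eq:del}), the shortfall $m-\Delta$ takes each value $k$ in some set $K\subset\{0,1,2,\dots\}$ with probability $c\,2^{-k}$, where $c=2^m/|S_u|$. Since $\alpha_m=1$, we have $0\in K$. Hence
\begin{equation}\label{eq:rate}
\E(m-\Delta-1\mid u)=c\sum_{k\in K}\frac{k-1}{2^k}\;\le\;c\sum_{k=0}^\infty\frac{k-1}{2^k}=0:
\end{equation}
the added terms have $k\ge1$, so they are nonnegative, and $\sum_{k\ge0}k2^{-k}=\sum_{k\ge0}2^{-k}=2$. Thus $\E(\Delta\mid u)\ge m-1>\log|S_u|-2$. Average over $u$ and divide by $n$.
\end{proof}

The two asymptotic statements of \cite{rr} follow by the usual arguments, which we include for completeness. Both use the obvious bounds $0\le\Delta\le\log|S_u|$.

\begin{corollary}
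Under the assumptions of Theorem~\ref{th:main}, if $A$ is finite, then $L_n$ tends to the Shannon entropy $h(\mu)$ as $n\to\infty$.
\end{corollary}
\begin{proof}
Given the set $S_u$, the block $u$ is uniform on it. Therefore $nh(\mu)-\E\log|S_u|$ is the entropy of the random set $S_u$. This set has at most $(n+1)^{|A|}$ possible values, so $0\le nh(\mu)-nL_n\le|A|\log(n+1)+2$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, fix $n$ and let $A$ and $\mu$ vary so that the min-entropy $-\log\max_a\mu(a)$ tends to infinity. Then $nL_n$ has a limit, which lies between $\log n!-2$ and $\log n!$.
\end{corollary}
\begin{proof}
A block contains a repeated letter with probability at most $\binom n2\max_a\mu(a)$, which tends to $0$. So $nL_n$ tends to the mean of (\ref{eq:del}) for $|S_u|=n!$, and (\ref{eq:rate}) applies to this mean.
\end{proof}

\section{Discussion}\label{sec:disc}
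Both (\ref{eq:rate}) and the proof in \cite{rr2} complete a finite sum to an infinite series. In \cite{rr2} the completed series is positive, so the normalizing factor $c=1/\varphi$ remains and must be balanced against the fractional part of $\log N$. Centering at the mean of the geometric law makes the completed series zero. The factor $c$ then plays no role, and the resulting bound $m-1$ is also larger than $m-2/\varphi$.

The same picture shows that the constant in the one-block inequality (\ref{eq:two}) cannot be lowered. For $N=2^{m+1}-1$ only the values $k>m$ are deleted. As $m\to\infty$ the mean shortfall tends to $1$, and so does $\log N-m$.

Finally, discreteness of $A$ is needed only to speak of the probabilities of single words. Let $A$ be a measurable space with a measurable total order, such as the real line, and list each $S_u$ lexicographically. The last two products in (\ref{eq:sec}) show that, given the input, the output blocks are independent and uniform on $S_{u_1},S_{u_2},\dots$. This is the law obtained by shuffling each block independently and uniformly, and such shuffling preserves every i.i.d.\ distribution. So (i) holds in this case too. The proof of (ii) is unchanged, with the sum over $u$ read as an expectation.

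\begin{thebibliography}{9}
\bibitem{bcg} Blume-Kohout R., Croke S., Gottesman D. Streaming universal distortion-free entanglement concentration. arXiv:0910.5952, 2009.

\bibitem{ca} Cachin C. An information-theoretic model for steganography. \emph{Information and Computation}, v.~192, pp.~41--56, 2004.

\bibitem{el} Elias P. The efficient construction of an unbiased random sequence. \emph{Annals of Mathematical Statistics}, v.~43, pp.~865--870, 1972.

\bibitem{ga} Garivier A. The exhaustive Peres transform: extraction and universal coding. arXiv:2610.26396, 2026.

\bibitem{mu} Mitzenmacher M., Upfal E. \emph{Probability and Computing: Randomized Algorithms and Probabilistic Analysis}. Cambridge University Press, 2005.

\bibitem{vn} von Neumann J. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, v.~12, pp.~36--38, 1951.

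\bibitem{rr} Ryabko B., Ryabko D. Provably secure universal steganographic systems. arXiv:cs/0606085, 2006.

\bibitem{rr2} Ryabko B., Ryabko D. Constructing perfect steganographic systems. \emph{Information and Computation}, v.~209, 2011; arXiv:0809.1593.
\end{thebibliography}
\end{document}
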